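# The Effective Number of Polarization Levels of Erasure Channels over Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** For erasure channels over the cyclic group of order $q$, Sakai, Iwata, and Fujisaki showed that multilevel polarization produces at most $\Omega(q)+1$ levels, where $\Omega$ counts prime factors with multiplicity. This study determines how much of that sparsity survives over other groups. We consider Arıkan's transform for channels that erase a random normal subgroup of a finite group of chief length $m$. For fixed $0<\delta<1$ and $m\to\infty$, we prove that a fraction $1-\delta$ of the asymptotic distribution is always carried by at most $m^{\kappa+o(1)}$ levels, where
$$\kappa=\frac{2\ln 2}{2\ln 2-1}\approx 3.5887 .$$
We construct channels that require this many levels over $(\mathbb Z/q\mathbb Z)^2$ with $q$ squarefree, and over $\mathbb F_p^m$ with $m$ even. The logarithms of the two bounds also agree in their Gaussian second-order terms.

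## I. Introduction

Arıkan's polar transform [1] turns copies of a binary-input channel into synthetic channels, most of which are nearly noiseless or nearly useless. When the transform is defined over a finite group, a synthetic channel may instead reveal its input modulo a normal subgroup [4]–[6]. This phenomenon is *multilevel polarization*. The subgroups that arise are its *levels*, and their limiting proportions form its *asymptotic distribution*.

Sakai, Iwata, and Fujisaki [2] computed this distribution for modular arithmetic erasure channels (MAECs), the erasure channels over $\mathbb Z/q\mathbb Z$. Their algorithm climbs a chain of divisors and produces one probability mass in each round. Hence there are at most $\Omega(q)+1$ levels [2, Corollary 4], although the number of subgroups can be exponential in $\Omega(q)$. They asked for generalizations to abelian and non-abelian groups, and treated locally cyclic groups in [3].

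Less is known for other groups. Nasser and Telatar [4, Section VIII] studied erasure channels over vector spaces, and Nasser [7] showed that symmetries of a channel restrict its levels. Counting all subgroups gives little information, since $\mathbb F_p^m$ has roughly $p^{m^2/4}$ of them. We ask how many levels are needed to carry most of the asymptotic distribution.

### A. Main Contributions

Let $m$ be the chief length of the group, which is $\Omega(|G|)$ for an abelian group $G$. Throughout, an erasure channel erases a random normal subgroup, and $\delta\in(0,1)$ is fixed as $m\to\infty$.

Firstly, we show that $m^{\kappa+o(1)}$ levels carry mass $1-\delta$, for every finite group and every erasure channel over it (Theorem 2). The same argument gives the worst-case number of polarization steps to second order. This worst case is attained by an MAEC (Corollary 1).

Secondly, we construct channels with at most $2m+1$ erasure patterns for which $m^{\kappa-o(1)}$ levels are necessary (Theorem 3). Thus the exponent, which is $1$ for cyclic groups, jumps to $\kappa$ for a product of two cyclic groups, and no family of finite groups has a larger exponent.

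The constant $\kappa$ and the threshold points used below come from the analysis of the binary erasure channel (BEC) by Hassani, Alishahi, and Urbanke [8]. The constant is slightly below the numerical scaling exponent $3.627$ of the BEC. Our upper bound uses the classical polygon of Harder and Narasimhan [10]; see also Fujishige [11]. Our construction uses a recursion over $\mathbb F_p^2$ that was studied for $p=2$ in [4] and by Duursma *et al.* [9].

### B. Paper Organization

Section II defines the problem and collects facts about the BEC. Section III proves the upper bound, and Section IV constructs channels attaining it. Section V discusses the scope of the results. All lemmas are proved in the appendices.

## II. Preliminaries and Problem Presentation

### A. Normal Subgroups and Their Lengths

Let $G$ be a nontrivial finite group with identity $e$. Its normal subgroups form a modular lattice. Denote by $\ell(N)$ the height of $N$ in this lattice. The *chief length* of $G$ is $m=\ell(G)$. For normal subgroups $A,B,C$, modularity gives
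$$\ell(AB)+\ell(A\cap B)=\ell(A)+\ell(B). \tag{1}$$
Since $AB\cap C\supseteq(A\cap C)(B\cap C)$, it follows that
$$\ell(AB\cap C)+\ell(A\cap B\cap C)\ge\ell(A\cap C)+\ell(B\cap C). \tag{2}$$
Put $d(A,B)=\ell(AB)-\ell(A\cap B)$. This number is at least $1$ whenever $A\ne B$.

### B. Erasure Channels and the Polar Transform

**Definition 1.** Let $\varepsilon=(\varepsilon_N)_{N\lhd G}$ be a probability vector. On input $x\in G$, the *erasure channel* $V_\varepsilon$ outputs the coset $xN$ with probability $\varepsilon_N$.

We use the polar transform induced by $(u_1,u_2)\mapsto(u_1u_2,u_2)$. Let $X$ and $X'$ be independent subgroups with law $\varepsilon$. Given both outputs, $u_1$ is uniform on a coset of $XX'$. Given $u_1$ as well, $u_2$ is uniform on a coset of $X\cap X'$. Hence the two synthetic channels are equivalent to $V_{\varepsilon^-}$ and $V_{\varepsilon^+}$, where
$$\varepsilon^-=\text{law of }XX',\qquad \varepsilon^+=\text{law of }X\cap X'$$
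(cf. [2, Theorem 1] and [3, Theorem 1]). Iteration defines $\varepsilon^s$ for each finite word $s$ over $\{-,+\}$.

Write $s_1^n$ for the first $n$ letters of a sequence $s$, and let $S=S_1S_2\cdots$ consist of independent uniform signs. Define
$$r(N)=\mathbb E\,\ell(X\cap N),\qquad D(\varepsilon)=\min_{N\lhd G}\mathbb E\,d(X,N),$$
and let $N(\varepsilon)$ attain the minimum. Denote by $r^\pm$ the function $r$ for $\varepsilon^\pm$. By (1) and (2),
$$r^-(N)+r^+(N)\ge2r(N),\quad\text{with equality for }N=G. \tag{3}$$

### C. Effective Number of Levels

The first assertion below is the erasure case of multilevel polarization [4].

**Lemma 1.** *Almost surely, $\varepsilon^{S_1^n}$ converges to the point mass at a normal subgroup $L=L(S)$. For every word $s$ of length $n$,*
$$\mathbb P\{L\ne N(\varepsilon^s)\mid S_1^n=s\}\le D(\varepsilon^s).$$

*Proof:* See Appendix A. ∎

The asymptotic distribution is therefore
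$$\mu_N=\lim_{n\to\infty}2^{-n}\sum_{s\in\{-,+\}^n}\varepsilon^s_N=\mathbb P\{L=N\}.$$

**Definition 2.** The *effective number of levels* $M_\delta(\varepsilon)$ is the smallest size of a family $\mathcal F$ of normal subgroups with $\sum_{N\in\mathcal F}\mu_N\ge1-\delta$.

**Example 1.** If $G=\mathbb Z/q\mathbb Z$, then $V_\varepsilon$ is an MAEC, and $M_\delta(\varepsilon)\le m+1$ by [2, Corollary 4]. If $q=2^m$ and $\varepsilon$ is uniform, then $\mu=\varepsilon$ by [2, Theorem 2], so linear growth is attained.

### D. Threshold Points of the BEC

Let $f_-(z)=2z-z^2$ and $f_+(z)=z^2$, and put $f_{s_1\cdots s_n}=f_{s_n}\circ\cdots\circ f_{s_1}$. Apply Lemma 1 to all BECs with rational erasure probability. By monotonicity, almost every sequence $s$ has a *threshold point* $\tau(s)$ such that $f_{s_1^n}(z)\to0$ for $z<\tau(s)$ and $f_{s_1^n}(z)\to1$ for $z>\tau(s)$. Since $f_{S_1^n}(z)$ is a martingale, $\tau(S)$ is uniform on $[0,1]$ (cf. [8]).

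Define
$$\tau_k=\tau(s_{k+1}s_{k+2}\cdots),\qquad \Lambda_k=f'_{s_1^k}(\tau_0).$$
Then $\tau_k=f_{s_k}(\tau_{k-1})$.

We equip $(0,1)$ with the distance
$$\rho(z,z')=\Big|\ln\frac z{1-z}-\ln\frac{z'}{1-z'}\Big|.$$
The local expansion factors of $f_+$ and $f_-$ in this distance are $g_+(z)=2/(1+z)$ and $g_-(z)=2/(2-z)$. Hence neither map contracts $\rho$, which is an instance of the Moore–Shannon inequality [12]. Two consecutive unequal signs expand $\rho$ by a factor of at least $3/2$, because $(1+z)(2-z^2)\le8/3$ on $[0,1]$. The chain rule gives
$$\Lambda_k=\frac{\tau_k(1-\tau_k)}{\tau_0(1-\tau_0)}\prod_{i=1}^kg_{s_i}(\tau_{i-1}). \tag{4}$$

**Lemma 2.** *Let $\chi=\ln2-\frac12$. There is an absolute constant $\sigma>0$ such that $(\ln\Lambda_n(S)-\chi n)/(\sigma\sqrt n)$ converges in law to a standard Gaussian variable.*

*Proof:* See Appendix B. ∎

Note that $\kappa=(\ln2)/\chi$. Let $Q$ be the standard Gaussian tail function, and for $c\in\mathbb R$ put
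$$n_c(m)=\Big\lceil\frac1\chi\Big(\ln m+c\,\sigma\sqrt{(\ln m)/\chi}\Big)\Big\rceil .$$
Lemma 2 implies that
$$\mathbb P\{\Lambda_{n_c(m)}\le\lambda_m\}\to Q(c)\quad\text{whenever }\ln\lambda_m=\ln m+o(\sqrt{\ln m}). \tag{5}$$
Both of our bounds are expressed through
$$\Phi_\delta(m)=\kappa\ln m+\kappa\,\sigma\,Q^{-1}(\delta)\sqrt{(\ln m)/\chi}.$$

## III. Upper Bound for Every Finite Group

### A. Slopes of an Erasure Channel

For MAECs, certain partial sums of $\varepsilon^s$ follow the BEC recursion exactly [2]. For a general group, we replace these identities by an inequality between slopes.

Let $R$ be the least concave function on $[0,m]$ with $R(\ell(N))\ge r(N)$ for all $N$. Its *slopes* are $z_i=R(i)-R(i-1)$ for $1\le i\le m$. They are nonincreasing in $i$ and continuous in $\varepsilon$. Since $r(N)\le(1-\varepsilon_{\{e\}})\ell(N)$ and $r(G)-r(N)\ge\varepsilon_G(m-\ell(N))$, they lie in $[\varepsilon_G,1-\varepsilon_{\{e\}}]$.

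By (1), we have $\mathbb E\,d(X,N)=r(G)+\ell(N)-2r(N)$. Therefore,
$$D(\varepsilon)=\min_{0\le k\le m}\{R(m)+k-2R(k)\}=\sum_{i=1}^m\min\{z_i,1-z_i\}. \tag{6}$$

Let $0=k_0<\cdots<k_J=m$ be the vertices of $R$. Denote the slopes between them by $\zeta_1>\cdots>\zeta_J$, and put $m_j=k_j-k_{j-1}$.

**Lemma 3.** *There are normal subgroups $\{e\}=N_0\subset\cdots\subset N_J=G$ with $\ell(N_j)=k_j$ and $r(N_j)=R(k_j)$. They satisfy*
$$r^+(N_j)-r^+(N_{j-1})\le m_j\zeta_j^2\qquad(1\le j\le J).$$

*Proof:* See Appendix C. ∎

Let $\mathcal C$ be the class of continuous concave functions $\psi:[0,1]\to[0,\infty)$ that are differentiable on $(0,1)$. Write $\langle\psi,\varepsilon\rangle=\sum_i\psi(z_i)$. In the next lemma, the function is transformed along with the channel.

**Lemma 4.** *For $\psi\in\mathcal C$, define $\psi_\pm$ by $\psi_\pm(f_\pm(z))=f_\pm'(z)\psi(z)$. Then $\psi_\pm\in\mathcal C$ and*
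$$\langle\psi_-,\varepsilon^-\rangle+\langle\psi_+,\varepsilon^+\rangle\le2\langle\psi,\varepsilon\rangle .$$

*Proof:* See Appendix D. ∎

**Theorem 1.** *For every erasure channel over a finite group of chief length $m$, and every $n\ge0$,*
$$2^{-n}\sum_{s\in\{-,+\}^n}\|f_s'\|_\infty\,D(\varepsilon^s)\le m .$$

*Proof:* Starting from $\psi\equiv1$, Lemma 4 generates the functions $\psi_s=f_s'\circ f_s^{-1}$ and gives $2^{-n}\sum_s\langle\psi_s,\varepsilon^s\rangle\le m$. As $\psi_s$ is concave and nonnegative,
$$\psi_s(z)\ge\|f_s'\|_\infty\min\{z,1-z\}. \tag{7}$$
The claim now follows from (6). ∎

### B. Number of Levels and Number of Polarization Steps

**Theorem 2.** *Fix $\delta\in(0,1)$. As $m\to\infty$, uniformly over finite groups of chief length $m$ and erasure channels over them,*
$$\ln M_\delta(\varepsilon)\le\Phi_\delta(m)+o(\sqrt{\ln m}).$$

*Proof:* Fix $c>Q^{-1}(\delta)$ and let $n=n_c(m)$. We have
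$$\mathbb P\{L\ne N(\varepsilon^{S_1^n})\}\overset{(a)}\le\mathbb E\min\{1,D(\varepsilon^{S_1^n})\}\overset{(b)}\le\mathbb P\{\Lambda_n\le m\ln m\}+\frac1{\ln m},$$
where

- (a) follows from Lemma 1, and
- (b) follows from Theorem 1 and $\Lambda_n\le\|f'_{S_1^n}\|_\infty$.

The right-hand side does not depend on the channel, and it tends to $Q(c)<\delta$ by (5). Since $N(\varepsilon^{S_1^n})$ takes at most $2^n$ values, $M_\delta(\varepsilon)\le2^n$ for large $m$. Letting $c\downarrow Q^{-1}(\delta)$ completes the proof. ∎

Theorem 1 also yields a sharp quantitative form of the polarization statement in [2, Theorem 4].

**Corollary 1.** *Fix $c\in\mathbb R$ and $\gamma\in(0,1)$. Consider the fraction of words $s$ of length $n_c(m)$ with $\max_N\varepsilon_N^s\le1-\gamma$. Its supremum over erasure channels on groups of chief length $m$ tends to $Q(c)$ as $m\to\infty$. The MAECs with $q=2^m$ and uniform $\varepsilon$ attain this limit.*

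*Proof:* Let $n=n_c(m)$. Each such word has $D(\varepsilon^s)\ge\gamma$. By Theorem 1, their fraction is at most $\mathbb P\{\Lambda_n\le m\ln m\}+1/(\gamma\ln m)$, which tends to $Q(c)$.

For the stated MAEC, the subgroups form a chain, so each probability $\mathbb P\{\ell(X)\ge i\}$ evolves under $f_\pm$. Together with (7) at $z=\tau_n$, this gives
$$\max_N\varepsilon_N^{S_1^n}\le\frac{\|f'_{S_1^n}\|_\infty}{m+1}\le\frac{\Lambda_n}{(m+1)\min\{\tau_n,1-\tau_n\}}.$$
The last expression is at most $1/\ln m$ if $\Lambda_n\le m/(\ln m)^2$ and $\min\{\tau_n,1-\tau_n\}\ge1/\ln m$. By (5) and the uniformity of $\tau_n$, this event has probability tending to $Q(c)$. ∎

## IV. Channels Attaining the Upper Bound

The proof of Theorem 2 allows one level for each synthetic channel of depth about $(\ln m)/\chi$. We now build a channel for which these levels are typically all different.

### A. Building Block: Test Channels over $(\mathbb Z/p\mathbb Z)^2$

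Let $p$ be a prime, and let $A,B,C$ be distinct subgroups of order $p$ in $F=(\mathbb Z/p\mathbb Z)^2$.

**Definition 3.** A *test* is a triple $(u,v,b)$ for which the numbers
$$\varepsilon_F=v-2b,\quad\varepsilon_A=u-v+2b,\quad\varepsilon_B=\varepsilon_C=b,\quad\varepsilon_{\{0\}}=1-u-2b$$
are nonnegative. We identify it with the corresponding erasure channel.

Here $u=\mathbb P\{X\supseteq A\}$, $v=\mathbb P\{X\not\subseteq A\}$, and $u+2b=\mathbb P\{X\ne\{0\}\}$. For every $p$, the polar transform acts on tests by
$$\begin{aligned}T_-(u,v,b)&=\big(f_-(u)+2b^2,\ f_-(v),\ b(2-2u-3b)\big),\\T_+(u,v,b)&=\big(f_+(u),\ f_+(v)-2b^2,\ b(2v-3b)\big).\end{aligned}\tag{8}$$

Let $(u_k,v_k,b_k)$ be the orbit of a test along a sequence $s$. Then $b_{k+1}\le2b_k$ and $2b_k\le v_k$. For $w=s_{k+1}\cdots s_l$, induction gives
$$u_l\ge f_w(u_k),\qquad v_l\le f_w(v_k),\qquad u_l+2b_l\le f_w(u_k+2b_k). \tag{9}$$
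We say that the test *accepts* $s$ if $u_k\to1$, and *rejects* $s$ if $u_k\to0$. By (9), it accepts if $u_k>\tau_k$ for some $k$, and it rejects if $u_k+2b_k<\tau_k$ for some $k$.

The construction exploits the term $2b^2$ in (8). Suppose that $u$ lies just below the threshold point and that $v$ is small. A minus sign pushes $u$ across the threshold, whereas a plus sign nearly eliminates $b$. Such a test reads one sign. We need a short list of tests that can do this at every position.

### B. A Separating Family of Tests

In this subsection, $m$ is even and larger than an absolute constant, and $n$ is an integer with $\ln m\le n\le6\ln m$. Put
$$K=\lceil(\ln\ln m)^2\rceil,\qquad\Theta=2^{K^3},\qquad\lambda=\frac m{2\Theta^{30}}.$$
Every fixed power of $n$ is $2^{o(K)}$, and $\ln\lambda=\ln m+o(\sqrt{\ln m})$.

Let $\mathcal X$ consist of all tests $(u,v,b)$ such that, for some power of two $h\in[\Theta^{-9}/\lambda,1]$,
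$$u,v,b\in h\mathbb Z,\qquad0\le u-v\le\Theta^{10}h,\qquad0\le b\le\Theta^{10}h .$$
This family depends only on $m$, and
$$|\mathcal X|\le\sum_h\frac2h\,(2\Theta^{10})^2\le16\,\Theta^{29}\lambda\le\frac m2. \tag{10}$$

Call a sequence *typical* if all its shifts have threshold points and the following conditions hold:

- **(T1)** $n^{-2}\le\tau_k\le1-n^{-2}$ for $0\le k\le2n$.
- **(T2)** Any $K$ consecutive signs among the first $2n$ contain at least $K/5$ disjoint pairs of adjacent unequal signs.

Each $\tau_k$ is uniform, so (T1) fails with probability $O(1/n)$. By Hoeffding's inequality, (T2) fails with probability at most $2ne^{-c_0K}$ for an absolute constant $c_0>0$. Thus $S$ is typical with probability tending to one. By (4) and (T1), a typical sequence satisfies
$$\Lambda_k\le n^2\Lambda_l\qquad(0\le k\le l\le2n). \tag{11}$$

The next lemma controls a test up to the position that it is meant to read.

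**Lemma 5.** *Let $t$ be typical and $0\le j<n$. With $\tau_k$ and $\Lambda_k$ referring to $t$, put $\Lambda=\Lambda_j$, $\eta=\Theta^{-2}/\Lambda$, and $\bar v_0=f_{t_1^j}^{-1}(8^{-K})$. Define*
$$U=\{(u,v,b):|u-\tau_0|\le\eta,\ |v-\bar v_0|\le\eta,\ 0\le b\le\eta\}.$$
*Then:*

1. *Every point of $U$ is a test with $0\le u-v\le2\Theta/\Lambda$.*
2. *Along $t$, the map $(u_0,v_0,b_0)\mapsto(u_j,v_j,b_j)$ is $\Theta\Lambda$-Lipschitz on $U$ in the maximum norm.*
3. *On $U$, it holds that $b_j\ge b_0\Lambda/\Theta$ and $v_j\le2\cdot8^{-K}$.*

*Proof:* See Appendix E. ∎

**Lemma 6.** *Let $s$ and $t$ be typical, with $\Lambda_n(s),\Lambda_n(t)\le\lambda$ and $s_1^n\ne t_1^n$. Then some test in $\mathcal X$ accepts one of them and rejects the other.*

*Proof:* See Appendix F. ∎

### C. Formal Statement of the Lower Bound

**Theorem 3.** *Let $m$ be even, and let $G=\prod_{i=1}^{m/2}(\mathbb Z/p_i\mathbb Z)^2$, where the primes $p_i$ need not be distinct. There is a probability vector $\varepsilon$ with at most $2m+1$ nonzero entries such that, for every fixed $\delta\in(0,1)$,*
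$$\ln M_\delta(\varepsilon)=\Phi_\delta(m)+o(\sqrt{\ln m})$$
*as $m\to\infty$, uniformly in the primes.*

*Proof:* Let $m$ be large. By (10), we can assign each test in $\mathcal X$ to its own factor of $G$. Assign $(0,0,0)$ to the remaining factors.

Realize the erased subgroups $X_i$ of these tests as step functions of a single uniform variable on $[0,1]$, each with at most four jumps. Let $\varepsilon$ be the law of $\prod_iX_i$. It has at most $2m+1$ nonzero entries.

Products and intersections of such subgroups are taken factor by factor. Hence each marginal of $\varepsilon^s$ follows (8). In particular, whenever $L(s)$ exists, it contains the subgroup $A$ of the $i$-th factor exactly when the $i$-th test accepts $s$.

Fix $c<Q^{-1}(\delta)$ and let $n=n_c(m)$. Since $1<1/\chi<6$, the previous subsection applies. Let $\mathcal E$ be the event that $S$ is typical, $L(S)$ exists, and $\Lambda_n\le\lambda$. By (5), $\mathbb P(\mathcal E)\to Q(c)>\delta$.

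By Lemma 6, the level determines $S_1^n$ on $\mathcal E$. Thus $\mathbb P(\mathcal E\cap\{L=N\})\le2^{-n}$ for every $N$, and so
$$1-\delta\le2^{-n}M_\delta(\varepsilon)+1-\mathbb P(\mathcal E).$$
Hence $\ln M_\delta(\varepsilon)\ge n\ln2-O(1)$. Letting $c\uparrow Q^{-1}(\delta)$ gives the lower bound, and Theorem 2 gives the upper bound. ∎

**Example 2.** Distinct primes give $G\cong(\mathbb Z/q\mathbb Z)^2$ with $q$ squarefree. One input symbol from $\mathbb Z/q\mathbb Z$ therefore allows at most $\Omega(q)+1$ levels, while two symbols can require $\Omega(q)^{\kappa+o(1)}$. Equal primes give $G=\mathbb F_p^m$, the multiple-access setting of [4, Section VIII].

**Remark 1.** A probability vector within total variation distance $\delta$ of $\mu$ has at least $M_\delta(\varepsilon)$ nonzero entries. Consider any procedure that, like [2, Algorithm 1], outputs one mass per round. On the channels of Theorem 3 it needs $m^{\kappa-o(1)}$ rounds, even if an error of $0.99$ is allowed. Conversely, for every erasure channel, the law of $N(\varepsilon^{S_1^n})$ in the proof of Theorem 2 is a $\delta$-approximation with at most $m^{\kappa+o(1)}$ entries.

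## V. Concluding Remarks

We have determined, to second order in the logarithm, the largest effective number of levels of an erasure channel in terms of the chief length. The linear bound for MAECs extends to all finite groups as a polynomial bound on the effective number, and the optimal exponent is $\kappa$.

Theorem 2 requires $\delta>0$ and does not bound the exact support of $\mu$. It makes no claim about channels that are not erasure channels. The constants in Section IV are not optimized, and the construction applies only for very large $m$. Theorem 3 does not cover $(\mathbb Z/p^k\mathbb Z)^2$ with $k\to\infty$, and we leave the exponent for that family open.

## Appendix A: Proof of Lemma 1

By (3), along the process $\varepsilon^{S_1^n}$, the quantity $r(G)$ is a bounded martingale. Likewise, for each $N$, the quantity $\mathbb E\,d(X,N)=r(G)+\ell(N)-2r(N)$ is a bounded supermartingale. All of these converge almost surely.

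The increment of $r(G)$ at a vector $\varepsilon$ has absolute value
$$\tfrac12\big(r^-(G)-r^+(G)\big)=\tfrac12\,\mathbb E\,d(X,X')\ge\tfrac12D(\varepsilon).$$
Hence $D(\varepsilon^{S_1^n})\to0$. There are finitely many subgroups, so one of the supermartingales tends to zero. The process then converges to the point mass at the corresponding subgroup $L$.

Finally, take $N=N(\varepsilon^s)$. The supermartingale inequality gives $\mathbb E[d(L,N)\mid S_1^n=s]\le D(\varepsilon^s)$, and $d(L,N)\ge1$ when $L\ne N$. ∎

## Appendix B: Proof of Lemma 2

We use Gordin's martingale approximation [13]. Read backward, $(\tau_n,\dots,\tau_0)$ has the law of the stationary Markov chain $Z_k=f_{S'_k}^{-1}(Z_{k-1})$. Here $Z_0$ is uniform, and the $S_k'$ are uniform signs independent of each other and of $Z_0$. The logarithm of the prefactor in (4) is bounded in probability. It therefore suffices to study $\sum_{k=1}^nY_{S'_k}(Z_{k-1})$, where $Y_\pm=\ln g_\pm\circ f_\pm^{-1}$, that is,
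$$Y_+(z)=\ln\frac2{1+\sqrt z},\qquad Y_-(z)=Y_+(1-z).$$
Both functions are Lipschitz for $\rho$ and have integral $\chi$ over $(0,1)$.

Let $\mathsf P$ be the transition operator of the chain. By Section II-D, $\mathsf P$ does not increase Lipschitz constants, and $\mathsf P^2$ multiplies them by at most $5/6$. Since $\rho(z,\cdot)$ is integrable, $\mathsf P^k\phi(z)$ converges geometrically to $\int\phi$ for each Lipschitz function $\phi$. In particular, the chain is ergodic.

Put $y=(Y_++Y_-)/2-\chi$ and $H=\sum_{k\ge0}\mathsf P^ky$. Then $H$ is Lipschitz, hence square integrable, and $H-\mathsf PH=y$. The functions
$$W_\pm(z)=Y_\pm(z)-\chi+H(f_\pm^{-1}(z))-H(z)$$
satisfy $W_++W_-=0$. Thus $W_{S'_k}(Z_{k-1})$ is a stationary ergodic martingale difference sequence with variance $\sigma^2=\int_0^1W_+^2<\infty$. By [14], the partial sums of any such sequence, divided by $\sqrt n$, converge in law to a centered Gaussian variable of variance $\sigma^2$. These sums differ from $\sum_kY_{S'_k}(Z_{k-1})-\chi n$ by $H(Z_n)-H(Z_0)$, which is bounded in probability.

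If $\sigma=0$, then $W_\pm\equiv0$ by continuity. However, $z=(\sqrt5-1)/2$ satisfies $f_+(z)=1-z$ and $f_-(1-z)=z$. Therefore,
$$W_+(1-z)+W_-(z)=2\big(\ln(\sqrt5-1)-\chi\big)>0 .$$
Hence $\sigma>0$. ∎

## Appendix C: Proof of Lemma 3

Each vertex of $R$ is attained by some subgroup $N_j$. By (1) and (2), the function $r-\zeta_j\ell$ is supermodular, so its maximizers are closed under intersection. They include $N_{j-1}$ and $N_j$, and all of them have length at least $k_{j-1}$. Hence $N_{j-1}\cap N_j=N_{j-1}$.

For a normal subgroup $A\subseteq N_j$, we have
$$\begin{aligned}r(A)-r(A\cap N_{j-1})&\overset{(a)}\le r(AN_{j-1})-r(N_{j-1})\\&\overset{(b)}\le\zeta_j\big(\ell(AN_{j-1})-\ell(N_{j-1})\big)\\&\overset{(c)}=\zeta_j\big(\ell(A)-\ell(A\cap N_{j-1})\big),\end{aligned}$$
where

- (a) follows from (2),
- (b) holds because $N_{j-1}$ maximizes $r-\zeta_j\ell$, and
- (c) follows from (1).

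Substitute $A=X'\cap N_j$ and take expectations. Since $\mathbb E\,r(X'\cap N)=r^+(N)$, we obtain
$$r^+(N_j)-r^+(N_{j-1})\le\zeta_j\big(r(N_j)-r(N_{j-1})\big)=m_j\zeta_j^2 .\qquad∎$$

## Appendix D: Proof of Lemma 4

Differentiation gives
$$\psi_+'(f_+(z))=\psi'(z)+\frac{\psi(z)}z,\qquad\psi_-'(f_-(z))=\psi'(z)-\frac{\psi(z)}{1-z}. \tag{12}$$
As $\psi$ is concave and nonnegative, $\psi(z)/z$ is nonincreasing and $\psi(z)/(1-z)$ is nondecreasing. Both expressions in (12) are thus nonincreasing, and $\psi_\pm\in\mathcal C$.

By continuity, we may assume $\varepsilon_{\{e\}},\varepsilon_G>0$, so that $0<\zeta_j<1$. Put $c_j^\pm=\psi_\pm'(f_\pm(\zeta_j))$. These numbers are nondecreasing in $j$, and $c_j^+\ge c_j^-$ by (12).

Let $R^\pm$ be the function $R$ for $\varepsilon^\pm$. For the slopes with indices $k_{j-1}<i\le k_j$, bound $\psi_\pm$ by its tangent at $f_\pm(\zeta_j)$. This yields
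$$\langle\psi_\pm,\varepsilon^\pm\rangle\le\sum_jm_jf_\pm'(\zeta_j)\psi(\zeta_j)+\sum_jc_j^\pm\big(R^\pm(k_j)-R^\pm(k_{j-1})-m_jf_\pm(\zeta_j)\big).$$
For $0<j<J$, the coefficient of $R^\pm(k_j)$ is $c_j^\pm-c_{j+1}^\pm\le0$. Moreover, $R^\pm(k_j)\ge r^\pm(N_j)$, with equality for $j=0$ and $j=J$. We may therefore replace each $R^\pm(k_j)$ by $r^\pm(N_j)$.

Put $e_j^\pm=r^\pm(N_j)-r^\pm(N_{j-1})-m_jf_\pm(\zeta_j)$. Adding the two bounds and using $f_+'+f_-'=2$, we get
$$\langle\psi_-,\varepsilon^-\rangle+\langle\psi_+,\varepsilon^+\rangle-2\langle\psi,\varepsilon\rangle\le\sum_j(c_j^+-c_j^-)e_j^++\sum_jc_j^-(e_j^++e_j^-).$$
The first sum is nonpositive, since $e_j^+\le0$ by Lemma 3. By (3), the partial sums
$$\sum_{i\le j}(e_i^++e_i^-)=r^+(N_j)+r^-(N_j)-2r(N_j)$$
are nonnegative and vanish at $j=J$. Summation by parts shows that the second sum is also nonpositive. ∎

## Appendix E: Proof of Lemma 5

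All implied constants are absolute. Put $\bar v_k=f_{t_1^k}(\bar v_0)$. By (8), the points $\bar x_k=(\tau_k,\bar v_k,0)$ form an orbit along $t$. Since $\bar v_j=8^{-K}<n^{-2}\le\tau_j$, we have $\bar v_k<\tau_k$ for $k\le j$.

Let $\rho_k=\rho(\bar v_k,\tau_k)$. By (T1), $\rho_j=O(K)$. By (T2) and Section II-D,
$$\rho_k\le\rho_j(2/3)^{\lfloor(j-k)/K\rfloor},\qquad\text{so that}\qquad\sum_{k\le j}\rho_k=O(K^2). \tag{13}$$
For $z\in[\bar v_k,\tau_k]$, the definition of $\rho$ gives
$$e^{-\rho_k}\le f_\pm'(z)/f_\pm'(\tau_k)\le e^{\rho_k}. \tag{14}$$
In particular, these derivatives and the numbers $\bar v_k$ are at least $e^{-O(K)}$.

*First assertion.* By the mean value theorem, (13), and (14),
$$\tau_j-\bar v_j=(\tau_0-\bar v_0)\,\Lambda\,e^{O(K^2)}.$$
The left-hand side lies in $[n^{-2}/2,1]$. Hence $\Theta^{-1}/\Lambda\le\tau_0-\bar v_0\le\Theta/\Lambda$, which gives $0\le u-v\le2\Theta/\Lambda$ on $U$. By (11), $\eta\le n^2\Theta^{-2}$. Thus $v-2b\ge\bar v_0-3\eta>0$ and $1-u-2b\ge n^{-2}-3\eta>0$ on $U$, so its points are tests.

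*Second and third assertions.* Fix $k<j$ and write $f=f_{t_{k+1}}$. The Jacobian of $T_{t_{k+1}}$ at $\bar x_k$ is diagonal, and each diagonal entry is $f'(\tau_k)$ or $f'(\bar v_k)$.

The maps in (8) are quadratic. On the ball of radius $\Theta^{-1}$ about $\bar x_k$, the Jacobian therefore changes by $O(\Theta^{-1})$. On the same ball, the factor multiplying $b$ in the third coordinate differs from the third diagonal entry by $O(\Theta^{-1})$. The diagonal entries are at least $e^{-O(K)}$, so these are relative errors of order $o(1/n)$. By (14), on this ball,

- the map $T_{t_{k+1}}$ has Lipschitz constant at most $f'(\tau_k)e^{\rho_k+1/n}$, and
- it multiplies $b$ by at least $f'(\tau_k)e^{-\rho_k-1/n}$.

By (11) and (13), for every $k\le j$ the product of the first $k$ Lipschitz constants is at most $\Lambda_ke^{O(K^2)}\le\Theta\Lambda$. By induction, the $k$-th image of $U$ stays within $\Theta\Lambda\eta=\Theta^{-1}$ of $\bar x_k$, so the two estimates apply at every step. This proves the second assertion. It also gives $v_j\le8^{-K}+\Theta^{-1}\le2\cdot8^{-K}$ and $b_j\ge b_0\Lambda e^{-O(K^2)}\ge b_0\Lambda/\Theta$. ∎

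## Appendix F: Proof of Lemma 6

Let $j<n$ be the length of the longest common prefix of $s$ and $t$. After exchanging them if necessary, we have $s_{j+1}=-$ and $t_{j+1}=+$. We use the notation of Lemma 5, so $\tau_k$ refers to $t$.

Choose a power of two $h$ with $\frac12\Theta^{-8}/\Lambda<h\le\Theta^{-8}/\Lambda$. By (11), $n^{-2}\le\Lambda\le n^2\lambda$, and hence $h\in[\Theta^{-9}/\lambda,1]$. By the first assertion of Lemma 5, every point of $U\cap(h\mathbb Z)^3$ belongs to $\mathcal X$.

If $|\tau_0(s)-\tau_0|>h$, take $u\in h\mathbb Z$ strictly between the two threshold points. The test $(u,u,0)\in\mathcal X$ then separates $s$ and $t$. We may thus assume $|\tau_0(s)-\tau_0|\le h$. The Lipschitz bound, applied to $(\tau_0(s),\bar v_0,0)$ and $(\tau_0,\bar v_0,0)$, gives
$$|\tau_j(s)-\tau_j|\le\Theta^{-7}. \tag{15}$$

### A. Choice of the Test

Fix $v_0\in h\mathbb Z$ within $h$ of $\bar v_0$, and fix $b_0\in h\mathbb Z\cap[\eta/8,\eta/4]$. For $|u_0-\tau_0|\le\eta$, consider
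$$\Gamma(u_0)=u_j+\tfrac12b_j^2-\tau_j .$$
By (9), $\Gamma(\tau_0)\ge0$ and $\Gamma(\tau_0-\eta/2)\le0$. Hence $\Gamma$ has a zero between these points. By Lemma 5, $\Gamma$ is $2\Theta\Lambda$-Lipschitz. Rounding the zero to $h\mathbb Z$ therefore gives a test in $\mathcal X\cap U$ with $|\Gamma(u_0)|\le2\Theta^{-7}$.

For this test put $\beta=b_j$. Lemma 5 gives $\beta^2\ge\Theta^{-6}/64$. Together with (15), this implies
$$\tau_j(s)-\beta^2<u_j<\tau_j-\beta^2/4. \tag{16}$$

### B. The Test Accepts $s$

The map $f_-$ is increasing and $2$-Lipschitz. By (8) and (16), the orbit along $s$ satisfies
$$u_{j+1}=f_-(u_j)+2\beta^2>f_-(\tau_j(s))=\tau_{j+1}(s).$$
Hence the test accepts $s$.

### C. The Test Rejects $t$

Follow the orbit along $t$, and put $w=t_{j+1}\cdots t_{j+K}$. We need three estimates.

First, (16) gives $\rho(u_j,\tau_j)\ge4(\tau_j-u_j)\ge\beta^2$, and $f_w$ does not contract $\rho$. By (T1), every $z$ with $\rho(z,\tau_{j+K})\le1$ satisfies $z(1-z)\ge1/(6n^2)$. Therefore,
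$$f_w(u_j)\le\tau_{j+K}-\frac{\beta^2}{6n^2}. \tag{17}$$

Second, since $t_{j+1}=+$, we have $u_{j+1}=f_+(u_j)$ and $b_{j+k}\le2^k\beta v_j$ for $k\ge1$. Each later step applies one of the $2$-Lipschitz maps $f_\pm$ to $u_{j+k}$ and adds at most $2b_{j+k}^2$. Hence
$$u_{j+K}-f_w(u_j)\le\sum_{k=1}^{K-1}2^{K-k}b_{j+k}^2\le4^K\beta^2v_j^2\le4\cdot16^{-K}\beta^2. \tag{18}$$

Third, $w$ contains at least $K/5$ plus signs by (T2). We have $f_-(z)\le2z$, and performing all doublings before all squarings can only increase the result. Since $2^Kv_j\le1/2$, it follows from (9) that
$$2b_{j+K}\le v_{j+K}\le f_w(v_j)\le(2^Kv_j)^{2^{K/5}}\le2^{-2^{K/5}}. \tag{19}$$

As $n^2=2^{o(K)}$ and $\beta^2\ge2^{-6K^3-6}$, the right-hand sides of (18) and (19) are $o(\beta^2/n^2)$. Combining them with (17) yields $u_{j+K}+2b_{j+K}<\tau_{j+K}$. Hence the test rejects $t$. ∎
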